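# Semantic Chunking and Hilberg's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Readers and language models predict a text better the more of it they have seen, and the improvement is slow. The entropy of $n$ tokens exceeds its linear part by a power of $n$, a regularity known as Hilberg's law. Recent work attributes the linear part to the trees produced by recursive semantic chunking, which resemble a random $K$-ary ensemble with entropy rate $h_K$. However, for realistic $K$ the entropy of this ensemble has only a logarithmic correction, so the two pictures seem to conflict. Here we derive sharp Hilberg lower bounds from the tree picture. We consider stationary texts, $3\le K\le26$, and chunkers that see only the span they split. Suppose that the entropy of the trees, their log-loss under the ensemble, and the entropy of the text all have rate $h_K$. If the cumulative surprisal of the text is diffusive with variance $\sigma^2$ per token, its excess entropy is at least $(|\sigma-\sigma_K|-o(1))\sqrt{2n/\pi}$, where $\sigma_K^2$ is the corresponding variance for trees. If the surprisal instead has Hurst exponent $\zeta\ne1/2$, the excess entropy is at least $n^{\max(\zeta,1/2)-o(1)}$. We construct finite-vocabulary texts that attain the constant for every $\sigma$ and the exponent for every $\zeta\in(1/2,1)$. In the diffusive case we also find the sharp crossover when the trees miss a small part of the entropy.

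## I. Introduction

How predictable a text is depends on how much of it has been read. Shannon's guessing experiments [1] are remembered for their limiting value of about one bit per character. Hilberg [2] noticed that the same data fall off slowly, and proposed that the entropy of a block grows as the square root of its length. In its current form, Hilberg's law says that the block entropy is a linear term plus a term of order $n^\beta$ [3]. Measurements with large language models (LLMs) give $\beta\approx0.7$, and this exponent enters quantitative predictions of neural scaling laws [4].

Zhong, Sivan, Can, Katkov and Tsodyks [5] proposed an explanation for the linear term. They asked an LLM to split texts recursively into coherent chunks, and fitted the resulting trees by the random $K$-ary ensemble of [6]. Across several genres, the entropy rate $h_K$ of the fitted ensemble was close to the measured entropy rate of the text. This suggests that semantic trees carry most or all of the entropy of language. In a sequel [7], the same authors found that for $K\le13$ the subextensive entropy of the ensemble is negative and logarithmic. They concluded that the model differs qualitatively from language in this respect.

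The subextensive entropy of the trees, however, need not be that of the text from which they are read. A chunker sees only the span it is splitting, so every passage must contain all the information in the subtrees inside it. Sometimes these subtrees require more information than the passage newly conveys. The difference must then be information that the passage shares with the earlier text. If tree and text have the same mean rate but different fluctuations, the shortfall wanders without bound, and the shared information must grow with it.

We turn this observation into an inequality valid for every stationary text and every recursive chunker. For $3\le K\le26$, and trees that follow the ensemble, we deduce lower bounds of Hilberg type and construct texts that attain them. Finally, we show that for ergodic texts a random chunker with enough context carries, on average, nearly $\min(h,h_K)$ nats per token, where $h$ is the entropy rate of the text. The longer proofs are in the Supplementary Information (SI).

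## II. Entropy rate and excess entropy of text

A *text* is a stationary process $(X_i)_{i\in\mathbb Z}$ with a finite vocabulary. Its surprisals, cumulative surprisal and entropy rate are
$$s_i=-\ln P(X_i\mid X_{<i}),\qquad S(t)=\sum_{i=1}^t s_i,\qquad h=\mathbb E s_1 .$$
Its *excess entropy* at length $n$ is
$$\mathcal E(n)=H(X_1^n)-hn. \tag{1}$$
This is the mutual information between $n$ tokens and their past. It is bounded for finite-state hidden Markov sources, whereas Hilberg's law asserts that it grows as a power of $n$.

We use two descriptions of the fluctuations of $S$. Let $W$ be a standard Brownian motion, and let $\max_{t\le n}$ always range over $t=0,1,\dots,n$. Put
$$r_\sigma(n)=\inf\ \mathbb E\max_{t\le n}|S(t)-ht-\sigma W(t)|,$$
where the infimum is over couplings. The text is *diffusive with variance $\sigma^2$* if $r_\sigma(n)=o(\sqrt n)$. It has *Hurst exponent $\zeta$* if $\mathbb E|S(n)-hn|=n^{\zeta+o(1)}$.

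Fluctuations alone do not force any excess entropy. Independent tokens can have a large $\sigma$, yet they have $\mathcal E(n)=0$.

## III. Chunkers and the random tree ensemble

A *split* of $m\ge2$ tokens is an ordered list of $K$ nonnegative integers with sum $m$. There are $Z(m)=\binom{m+K-1}{K-1}$ splits. A tree of size $N$ has the interval $[1,N]$ as its root, and each node with at least two tokens carries a split. If only one part is nonempty, the node is *unsplit* and has no children. Otherwise its children are the consecutive intervals given by the nonempty parts.

The ensemble $Q_N$ of [5, 6] chooses all splits independently and uniformly. The log-loss of a tree is therefore
$$c(T)=-\ln Q_N(T)=\sum_{v:\,|v|\ge2}\ln Z(|v|). \tag{2}$$
Its mean under $Q_N$ is $h_KN+o(N)$ [7]. We write $c[a,b]$ for the part of this sum that comes from nodes contained in $[a,b]$.

A *chunker* is any rule that assigns a split to a span, using only the tokens and the position of that span. This is the form of the procedure in [5]. Applied recursively to $X_1^N$, it produces a random tree $T_N$, whose relative entropy with respect to the ensemble is
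$$D_N=\mathbb E\,c(T_N)-H(T_N)\ge0.$$
The *defect* of the chunker is
$$\delta=\liminf_{N\to\infty}\frac{|H(T_N)-h_KN|+|\mathbb E\,c(T_N)-h_KN|}{N}, \tag{3}$$
and we call the chunker *faithful* if $\delta=0$.

The second term in (3) concerns the log-loss, which is measured in [5]. The first expresses the interpretation that the trees really carry $h_K$ nats per token. Since $T_N$ is a function of $X_1^N$, faithfulness implies $h\ge h_K$. The trees account for the whole entropy rate when $h=h_K$.

## IV. The reservoir inequality

Hurst [8] sized a reservoir by the cumulative gap between supply and demand. In a text, the supply is the surprisal, the demand is the log-loss of the tree, and the excess entropy plays the role of the reservoir.

**Theorem 1.** *Take any $K\ge2$, any text, any chunker and $N\ge n$. Let $a$ be uniform on $\{0,\dots,N-n\}$ and independent of the text. Then*
$$\mathbb E\max_{t\le n}\Big(c[a+1,a+t]-\sum_{i=a+1}^{a+t}s_i\Big)\le\mathcal E(n)+2\ln(n+1)+\frac{nD_N}{N-n+1}. \tag{4}$$

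*Proof.* For an interval $J$, let $S'(J)=-\ln P(X_J)$ be its surprisal without context, and let $c(J)$ be the log-loss of the nodes inside it. Fix $M$ disjoint windows of length $n$. In the $k$-th window, let $J_k$ be the shortest prefix, possibly empty, that maximizes $c(J)-S'(J)$.

Describe the tree by three items:

1. the lengths of the $J_k$;
2. the splits of the nodes contained in no $J_k$;
3. the tokens of each $J_k$.

These determine $T_N$, because the missing splits are found by running the chunker on the listed tokens. Code the lengths uniformly, the splits by the ensemble stopped at nodes inside the $J_k$, and the tokens by their block probabilities. Entropy is at most mean code length, so
$$H(T_N)\le M\ln(n+1)+\mathbb E\,c(T_N)-\sum_k\mathbb E[c(J_k)-S'(J_k)].$$
Apply this to each residue class of $a$ modulo $n$ and add. With $J=[a+1,a+t]$, we get
$$\mathbb E\max_{t\le n}[c(J)-S'(J)]\le\ln(n+1)+\frac{nD_N}{N-n+1}. \tag{5}$$

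Now put $I(t)=S'([1,t])-S(t)$. Then $\mathbb EI(n)=\mathcal E(n)$, and
$$\mathbb E\,e^{I(t)-I(n)}=\mathbb E\,\frac{P(X_{t+1}^n\mid X_1^t)}{P(X_{t+1}^n\mid X_{\le t})}\le1 .$$
Jensen's inequality gives $\mathbb E\max_{t\le n}I(t)\le\mathcal E(n)+\ln(n+1)$. By stationarity this holds in every window. Adding it to (5) proves (4). ∎

The left side of (4) can be estimated from chunked texts and LLM surprisals, and $\mathcal E(n)$ from the dependence of the loss on context length. The inequality then bounds $D_N$ from below. It therefore bounds from above the entropy that the trees actually carry.

The argument is not sensitive to details of the chunker. If the chunker also reads $w$ tokens on each side of the span, we add these to the description, and (4) gains a term $O(w)$. If it samples its answers, we condition on its random seeds, and (4) holds with $H(T_N)$ replaced by the mutual information between text and tree.

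## V. Hilberg bounds from the tree entropy

From now on $3\le K\le26$. We need two facts about the ensemble, proved in SI 2 and SI 3. The first says that the two numbers in (3) determine all local statistics of a tree.

**Proposition 1.** *There are a stationary random tree on $\mathbb Z$, called the infinite tree, and a constant $C=C(K)$ with the following property. Let $T$ be any random tree of size $N$ such that*
$$\mathbb E\,c(T)-H(T)\le\delta N,\qquad|\mathbb E\,c(T)-h_KN|\le\delta N,$$
*for some $\delta\ge1/N$. Then the nodes and splits inside a uniformly placed window of length $n\le N/2$ have a law within total variation distance $Cn\delta^{1/16}$ of their law in the infinite tree.*

The second says that a tree, read from left to right, demands information diffusively.

**Proposition 2.** *There is $\sigma_K>0$ such that, for each $n$, the infinite tree can be coupled with a Brownian motion so that*
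$$\mathbb E\max_{t\le n}\big|c[1,t]-h_Kt-\sigma_KW(t)\big|=o(\sqrt n).$$

Together they allow us to remove the tree from (4).

**Theorem 2.** *Let $3\le K\le26$. There are $C$ and $\varepsilon_n\to0$, depending only on $K$, such that the following holds. If a text has a chunker with defect $\delta$, then for each $n$ it can be coupled with a Brownian motion so that*
$$\mathbb E\max_{t\le n}\big[h_Kt+\sigma_KW(t)-S(t)\big]\le\mathcal E(n)+\varepsilon_n\sqrt n+Cn^3\delta^{1/16}. \tag{6}$$

*Proof.* The left side is $O(n)$, so we may assume $\delta<1$. Take $\delta'$ slightly above $\delta$, and take $N\ge\max(2n,1/\delta')$ for which the ratio in (3) is below $\delta'$. The last term of (4) is at most $2n\delta'$, and the surprisal sums in (4) have the law of $S$.

The log-loss inside a window is at most $n\ln Z(n)$. By Proposition 1, we can therefore replace the window by one from the infinite tree at a cost $O(n^3\delta'^{1/16})$. By Proposition 2, we can then replace its log-loss by $h_Kt+\sigma_KW(t)$ at a cost $o(\sqrt n)$. Choosing $\delta'$ close enough to $\delta$ gives (6). ∎

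The last term of (6) is not optimized. It shows that the conclusion survives, for a small positive defect, up to lengths polynomial in $1/\delta$. To state the consequences for faithful chunkers, define
$$\Phi_n(\tau,\mu)=\mathbb E\max_{t\le n}[\tau W(t)-\mu t],\qquad\mathcal R(n)=\mathbb E\max_{t\le n}[ht-S(t)].$$

**Corollary.** *Let $3\le K\le26$, and suppose that the text has a faithful chunker.*

*(a) If $h=h_K$ and the text is diffusive with variance $\sigma^2$, then*
$$\mathcal E(n)\ge|\sigma-\sigma_K|\sqrt{\frac{2n}{\pi}}-o(\sqrt n). \tag{7}$$

*(b) If $h=h_K$, then $\mathcal E(n)\ge\mathcal R(n)-O(\sqrt n)$. If moreover the text has Hurst exponent $\zeta\neq1/2$, then*
$$\mathcal E(n)\ge n^{\max(\zeta,1/2)-o(1)}. \tag{8}$$

*(c) If $h=h_K+\mu$, then for every $\sigma\ge0$,*
$$\mathcal E(n)\ge\Phi_n(|\sigma-\sigma_K|,\mu)-r_\sigma(n)-\varepsilon_n\sqrt n. \tag{9}$$

*Proof.* We begin with (c). Put $\tau=|\sigma-\sigma_K|$, which we may assume positive. By (6), it suffices to show that
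$$Y(t)=\sigma_KW(t)-\sigma W'(t)-\mu t$$
has expected maximum at least $\Phi=\Phi_n(\tau,\mu)$, under any coupling of the Brownian motions $W$ and $W'$. If $\sigma>\sigma_K$, write
$$-\sigma W'(t)-\frac\sigma\tau\mu t=Y(t)+\Big[-\sigma_KW(t)-\frac{\sigma_K}\tau\mu t\Big].$$
Taking expected maxima gives $(\sigma/\tau)\Phi\le\mathbb E\max Y+(\sigma_K/\tau)\Phi$, as required. If $\sigma<\sigma_K$, argue in the same way from
$$\sigma_KW(t)-\frac{\sigma_K}\tau\mu t=Y(t)+\Big[\sigma W'(t)-\frac\sigma\tau\mu t\Big].$$

Part (a) follows because $\Phi_n(\tau,0)=\tau\sqrt{2n/\pi}+o(\sqrt n)$.

The first claim of (b) is immediate from (6). For the second, keep only $t=0$ and $t=n$ in the maximum. The variable $\sigma_KW(n)-(S(n)-hn)$ is centered, so the mean of its positive part is half its mean absolute value. Hence
$$\mathcal E(n)\ge\tfrac12\Big|\,\mathbb E|S(n)-hn|-\sigma_K\sqrt{2n/\pi}\,\Big|-\varepsilon_n\sqrt n,$$
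which gives (8). ∎

Equation (7) has Hilberg's original exponent, although no power law was assumed. It applies to texts that are burstier than their trees, and equally to texts that spread their information perfectly evenly ($\sigma=0$). It also shows that a diffusive text with bounded excess entropy, $h=h_K$ and $\sigma\ne\sigma_K$ has no faithful chunker.

Equation (9) is informative when the trees miss only a small rate $\mu$. The function $\Phi_n$ follows the square-root law up to $n\approx\tau^2/\mu^2$ and then levels off. Consider a family of faithfully chunked texts with $\mu\downarrow0$ and with $r_\sigma(n)=o(\sqrt n)$ uniformly. Take $n\approx x/\mu^2$ in (9), let $\mu\to0$, and then let $x\to\infty$. Since $\mathbb E\sup_{t\ge0}[\tau W(t)-t]=\tau^2/2$, we obtain
$$(h-h_K)\,\sup_n\mathcal E(n)\ \ge\ \tfrac12(\sigma-\sigma_K)^2-o(1). \tag{10}$$
Thus, for $\sigma\ne\sigma_K$, the less entropy the trees leave unexplained, the more memory the text must have.

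## VI. Texts that attain the bounds

The hypotheses of the corollary can be met, and its bounds are attained as follows.

**Theorem 3.** *Let $3\le K\le26$.*

*(a) For every $\sigma\ge0$ and $\mu\in[0,1]$ there is a text with a faithful chunker and $h=h_K+\mu$ such that, uniformly in $\mu$,*
$$r_\sigma(n)=o(\sqrt n),\qquad\mathcal E(n)=\Phi_n(|\sigma-\sigma_K|,\mu)+o(\sqrt n).$$

*(b) For every $\zeta\in(1/2,1)$ there is a text with a faithful chunker, $h=h_K$ and Hurst exponent $\zeta$, such that*
$$\mathcal E(n)=\mathcal R(n)+O(\sqrt n)\asymp n^\zeta .$$

The construction is in SI 4. The text spells out the infinite tree in a finite alphabet, and it also announces some small splits in advance. Announcements are stored on a stack and used last in, first out. An announced split is surprising when it is announced and predictable when it is used. The schedule of announcements therefore shapes the fluctuations of $S$. Up to $O(\ln^2n)$ nats, a passage shares with its past only what it draws from the earlier stack, and this is the maximum that appears in (4).

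## VII. Typicality of chunkers

The texts of Theorem 3 are designed for their chunkers. With enough context, no design is needed to approach the largest possible tree entropy.

**Theorem 4.** *Let $3\le K\le26$, and let the text be ergodic. Draw a chunker at random by assigning an independent uniform split to every combination of a span, its position and the $w$ preceding tokens. Compute $H(T_N)$ and $\mathbb E\,c(T_N)$ for the chosen chunker, and denote their averages over the choice by bars. Then*
$$\frac{\overline{\mathbb E\,c(T_N)}}N\to h_K,\qquad\lim_{w\to\infty}\liminf_{N\to\infty}\frac{\overline{H(T_N)}}N=\min(h,h_K).$$

The proof is in SI 5. Reading $w$ extra tokens is the same as chunking the text of overlapping $(w+1)$-grams. That text has the same entropy rate and has excess entropy $\mathcal E(n+w)+hw$. Context thus supplies the reservoir that Theorem 1 requires.

## VIII. Related work

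The linear growth, typicality and subextensive entropy of the ensemble are analyzed in [7]. Its recursion has the same characteristic equation as that of $m$-ary search trees. For those trees, the change of behavior after branching factor 26 and the central limit theorem for additive functionals are classical [9, 10, 11]. Proposition 2 is a left-to-right, functional version for the present ensemble. These works study the trees alone and place no constraint on a text that encodes them.

A second literature concerns predictive information [12] and Hilberg's law [3]. A principal mechanism there is Dębowski's, in which a text keeps referring to a store of facts with power-law frequencies. In our setting the exponent comes from fluctuations.

The closest mathematical precedent is in the theory of finitary codes. Sharpening a theorem of Parry [13], Harvey and Peres [14] considered codes between Bernoulli or Markov shifts with equal entropy and different informational variance. They showed that the coding length has an infinite moment of order $1/2$. The idea that such a mismatch creates a $\sqrt n$ obstruction is theirs, and so is the positive-part comparison used for (8). Here the source is arbitrary, the output is a tree constrained only by two rates, and the quantity bounded is the excess entropy of the source. The maximum over prefixes yields the optimal constant.

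Our constructions also borrow known devices. The stack is the bracket matching of Meshalkin [15], the tree alphabet adapts the tags of Kitaev and Klein [16], and the schedule uses the stationary queue of Loynes [17]. Theorem 4 is a random binning argument in the style of Cover [18].

## Discussion

The linear and the subextensive parts of the entropy of language are usually explained separately. Our results show that an explanation of the first constrains the second. If faithfully chunked trees exhaust the entropy rate, then a mismatch between the fluctuations of text and tree must be paid for in excess entropy. The logarithmic correction found in [7] is therefore compatible with Hilberg's law for the text.

Existing measurements are consistent with (8) but do not decide whether it is tight. The decay exponents in [4] correspond to $\beta\approx0.68$ and $0.74$. For LLM surprisals, [19] reports $0.70\pm0.09$ from rescaled ranges and $0.49\pm0.08$ from standard deviations. The second estimator is closer to our definition of $\zeta$. A direct test would evaluate (4) on a single chunked corpus.

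The results have four limitations.

1. **Faithfulness is a hypothesis.** The data in [5] concern the log-loss of the trees and not their entropy. Moreover, $h_K$ counts the positions of empty parts, which the LLM chunker does not report. Theorems 1 and 2 and the corollary also hold for the variant in [7] that ignores these positions, since the proofs allow a bounded, split-dependent change in the cost of each node. That variant has its own constants, with a smaller rate and hence a larger $\mu$.
2. **The conclusions are lower bounds for stationary texts.** They force no power law when $\sigma=\sigma_K$, or beyond the crossover length when $\mu>0$.
3. **The range of $K$ is restricted.** Apart from Theorem 1, we do not treat $K=2$, where large unsplit chunks are more frequent, or $K\ge27$. The fitted values $K=3,4,6$ for the human-written corpora in [5] are covered.
4. **The extremal texts are artificial.** They establish sharpness and are not proposed as models of English.

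## References

[1] C. E. Shannon, Bell Syst. Tech. J. **30**, 50 (1951).

[2] W. Hilberg, Frequenz **44**, 243 (1990).

[3] Ł. Dębowski, *Information Theory Meets Power Laws* (Wiley, 2020).

[4] F. Cagnetta, A. Raventós, S. Ganguli and M. Wyart, Deriving neural scaling laws from the statistics of natural language, arXiv:2602.07488.

[5] W. Zhong, D. Sivan, T. Can, M. Katkov and M. Tsodyks, Semantic chunking and the entropy of natural language, arXiv:2602.13194.

[6] W. Zhong et al., Phys. Rev. Lett. **134**, 237402 (2025).

[7] D. Sivan, W. Zhong, T. Can, M. Katkov and M. Tsodyks, Information theory of random composition trees, arXiv:2610.24788.

[8] H. E. Hurst, Trans. Am. Soc. Civ. Eng. **116**, 770 (1951).

[9] H. M. Mahmoud and B. Pittel, J. Algorithms **10**, 52 (1989).

[10] H.-H. Chern and H.-K. Hwang, Random Struct. Algorithms **19**, 316 (2001).

[11] J. A. Fill and N. Kapur, Random Struct. Algorithms **26**, 359 (2005).

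[12] W. Bialek, I. Nemenman and N. Tishby, Neural Comput. **13**, 2409 (2001).

[13] W. Parry, Bull. London Math. Soc. **11**, 170 (1979).

[14] N. Harvey and Y. Peres, An invariant of finitary codes with finite expected square root coding length, Ergodic Theory Dynam. Systems **31**, 77 (2011).

[15] L. D. Meshalkin, Dokl. Akad. Nauk SSSR **128**, 41 (1959).

[16] N. Kitaev and D. Klein, Tetra-tagging, Proc. ACL (2020).

[17] R. M. Loynes, Proc. Cambridge Philos. Soc. **58**, 497 (1962).

[18] T. M. Cover, IEEE Trans. Inf. Theory **21**, 226 (1975).

[19] I. Alabdulmohsin, V. Q. Tran and M. Dehghani, Fractal patterns may illuminate the success of next-token prediction, arXiv:2402.01825.

[20] B. M. Brown, Ann. Math. Statist. **42**, 59 (1971).

---

# Supplementary Information

Throughout, $3\le K\le26$, and $C$ denotes a constant that may change from line to line. Gap $j$ lies between tokens $j$ and $j+1$. The *cuts* of a node are the gaps between its children.

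## SI 1. Estimates for finite trees

A given part of a uniform split of $N$ has size $m$ with probability
$$p_N(m)=\binom{N-m+K-2}{K-2}\Big/Z(N)=\frac1N\,p\Big(\frac mN\Big)+O(N^{-2}),$$
where $p(r)=(K-1)(1-r)^{K-2}$. A node of size $N$ is unsplit with probability $K/Z(N)=O(N^{-2})$.

We use the following classical fact [9, 10]: for $K\le26$, every root $\lambda\ne2$ of $\lambda(\lambda+1)\cdots(\lambda+K-2)=K!$ has real part less than $3/2$.

**Lemma S1.** *There is $\alpha\in(1/4,1/2)$ with the following property. Suppose that $|F(1)|\le1$ and, for $N\ge2$,*
$$F(N)=z(N)+K\sum_{m=1}^{N-1}p_N(m)F(m),\qquad|z(N)|\le N^{1/4}.$$
*Then $F(N)=\bar fN+O(N^\alpha)$ for some number $\bar f$, with an implied constant depending only on $K$.*

*Proof.* We have $K\sum_{m<N}p_N(m)m\le N$. Also $K\sum_{m<N}p_N(m)m^{1/4}\ge(1+\eta)N^{1/4}$ for some $\eta>0$ and all large $N$, because $K\int r^{1/4}p>K\int rp=1$. Induction gives $|F(N)|\le CN-\eta^{-1}N^{1/4}$, with $C$ chosen to cover small $N$. In particular $F(N)=O(N)$.

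Put $F(x)=F(\lfloor x\rfloor)$ for $x\ge1$ and $F(x)=0$ for $x<1$. By the linear bound, replacing the sum by an integral costs $O(1)$, so for $x\ge1$,
$$F(x)=K\int_0^1F(xr)p(r)\,dr+O(x^{1/4}).$$
Hence $G(u)=e^{-u}F(e^u)$ solves a renewal equation $G=\tilde z+G*\nu$ on $[0,\infty)$, with $\tilde z(u)=O(e^{-3u/4})$. The Laplace transform of $\nu$ is
$$\hat\nu(s)=K\int_0^1r^{s+1}p(r)\,dr=\frac{K!}{(s+2)\cdots(s+K)}.$$
The solution is $G=\tilde z+\tilde z*k$, where $k$ has the rational transform $\hat\nu/(1-\hat\nu)$. This has a simple pole at $0$. By the cited fact with $\lambda=s+2$, its other poles have real part below $-1/2$. So $k(u)=k_\infty+O(e^{-\gamma u})$ for some $\gamma\in(1/2,3/4)$, and $G(u)=k_\infty\int\tilde z+O(e^{-\gamma u})$. Take $\alpha=1-\gamma$. ∎

**Lemma S2.** *Under $Q_N$, the mean number of nodes of size greater than $b\ge1$ is at most $CN/b$. The height is at least $k$ with probability at most $N^2\vartheta^k$, for some $\vartheta=\vartheta(K)<1$.*

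*Proof.* A node of size $m\ge2$ has two children larger than $m/4$ with probability at least some $p_0>0$. The nodes larger than $b/4$ form a tree with at most $4N/b$ leaves, and hence with at most $4N/b$ branch points. This gives the first claim with $C=4/p_0$.

When two children exceed $m/4$, the squared sizes of all children sum to at most $7m^2/8$. So the mean sum of squared sizes at depth $k$ is at most $N^2(1-p_0/8)^k$. ∎

## SI 2. The infinite tree

### Construction

Label each interval of at least two tokens by its split if it is a node, and by a blank otherwise. Let $f$, with $|f|\le1$, be a function of the labels inside a window of length $n$. Let $\Sigma_f(T)$ be its sum over all windows of $T$.

At most $(K-1)n$ windows cross a cut of the root, and an unsplit root contributes $O(1)$ on average. So the mean of $\Sigma_f$ obeys the recursion of Lemma S1 with $z=O(n)$, and
$$\mathbb E_{Q_m}\Sigma_f=\bar fm+O(nm^\alpha). \tag{S.1}$$
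The limits $\bar f$ are consistent and shift invariant. They define a stationary law on labelings of the intervals of $\mathbb Z$, which is the infinite tree.

By Lemma S2, a given window lies in no node of size at most $b$ with probability $O(n/b)$. So every window lies in a node, and every node has a parent. If $\rho_m$ is the probability that $[1,m]$ is a node, the same lemma gives
$$\sum_{m>b}\rho_m\le C/b. \tag{S.2}$$
The following Markov property holds under $Q_N$. It can be tested on finitely many labels at a time, so it passes to the limit.

**(M)** Given that disjoint intervals $J_1,\dots,J_k$ are nodes, and given the labels of all intervals contained in none of them, their subtrees are independent with laws $Q_{|J_i|}$.

There are arbitrarily large nodes, so (M) gives $\rho_m>0$ for all $m\ge2$.

### Boundary estimates

Let $\mathcal B_n$ be the set of nodes of size at least two that are not contained in $[1,n]$ but have an end or a cut at one of the gaps $0,\dots,n$. On average it contains at most $C\min(m,n)\rho_m$ nodes of size $m$. Summing over dyadic ranges of $m$ with (S.2) gives
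$$\mathbb E\sum_{v\in\mathcal B_n}(\ln n+\ln|v|)=O(\ln^2n),\qquad\mathbb E\sum_{v\in\mathcal B_n}|v|^\alpha=O(n^\alpha). \tag{S.3}$$

Let $L_n$ be one plus the largest height of a subtree inside $[1,n]$. Let $\Lambda_n$ be the largest size of an unsplit node meeting $[1,n]$. Lemma S2, (M) and a union bound give $P(L_n>k)\le n^4\vartheta^k$. Also
$$P(\Lambda_n>x)\le C\sum_{m>x}(n+m)\rho_mm^{-2}\le C(nx^{-3}+x^{-2}).$$
Therefore
$$\mathbb EL_n=O(\ln n),\qquad\mathbb E\Lambda_n=O(n^{1/3}). \tag{S.4}$$

### Proof of Proposition 1

We may assume that $\delta$ is small. Put $b=\delta^{-1/4}<N$ and $D=\mathbb E\,c(T)-H(T)$. The *top* of $T$ consists of the nodes larger than $b$, with their splits. Let $M$ be their number and $c_{\rm top}$ their total cost. Let $G$ be the number of tokens in unsplit top nodes. Let $T_j$ be the subtrees hanging from the top, with sizes $m_j\le b$. There are at most $KM$ of them, and $\sum_jm_j=N-G$.

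*The top is small.* Code the top by listing, for each top node in depth-first order, which of its parts are empty, small or large. Then code the set of its cuts as independent bits of density $b^{-1/2}$. The code length is at most
$$MK\ln3+\tfrac12(K-1)M\ln b+2Nb^{-1/2}.$$
Each top node costs at least $(K-1)\ln b-C$, so for large $b$ the first two terms sum to at most $\frac34c_{\rm top}$. The entropy of the top is at least $\mathbb Ec_{\rm top}-D$, since relative entropy decreases under marginalization. Hence
$$\mathbb EM\le\mathbb Ec_{\rm top}\le4D+8Nb^{-1/2}=O(N\delta^{1/8}).$$
It follows that
$$\mathbb E\sum_jm_j^\alpha\le\mathbb E\sqrt{KMN}=O(N\delta^{1/16}).$$

*The subtrees are nearly random.* Let $\eta_j$ be the total variation distance between $Q_{m_j}$ and the law of $T_j$ given the top. Under the ensemble, the $T_j$ are conditionally independent. The chain rule and Pinsker's inequality therefore give $2\,\mathbb E\sum_j\eta_j^2\le D$, and so $\mathbb E\sum_j\eta_j\le N\sqrt\delta$.

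*Large unsplit nodes are rare.* We have $c(T_j)=O(b\ln b)$. By Lemma S1, $\mathbb E_{Q_m}c=h_Km+O(m^\alpha)$. The preceding bounds give
$$\mathbb E\,c(T)=h_K(N-\mathbb EG)+O(N\delta^{1/16}).$$
The hypothesis on $\mathbb E\,c(T)$ now implies $\mathbb EG=O(N\delta^{1/16})$.

*Conclusion.* All but $nKM+G$ windows lie inside some $T_j$, and $|\Sigma_f(T_j)|\le b$. By (S.1),
$$\mathbb E\,\Sigma_f(T)=\bar fN+O(nN\delta^{1/16}),$$
uniformly over $|f|\le1$. Dividing by the number of windows proves the proposition. ∎

## SI 3. Fluctuations of the tree log-loss

We prove Proposition 2 in a more general form. Let $f(v)=O(\ln|v|)$ be any function of the split of a node. Let $f[1,t]$ be its sum over the nodes of size at least two inside $[1,t]$. Let $F(m)$ be the mean of the corresponding sum under $Q_m$, so that $F(1)=0$. By Lemma S1, $F(m)=\bar fm+g(m)$ with $g(m)=O(m^\alpha)$.

**Lemma S3.** *There is $\sigma_f\ge0$ such that, under suitable couplings,*
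$$\mathbb E\max_{t\le n}\big|f[1,t]-\bar ft-\sigma_fW(t)\big|=o(\sqrt n).$$

*Proof.* **The martingale.** For a node of size at least two, put
$$\xi_v=f(v)+\sum_{u\text{ child of }v}F(|u|)-F(|v|).$$
By (M), $\xi_v$ has mean zero given the labels of the intervals not contained in $v$. It is $O(|v|^\alpha)$ if $v$ has children and $O(|v|)$ if $v$ is unsplit. Its variance for $|v|=m$ is therefore $\omega_m=O(m^{2\alpha})$. Since $2\alpha<1$, (S.2) gives
$$\sigma_f^2:=\sum_m\rho_m\omega_m<\infty .$$

Let $d_i$ be the sum of $\xi_v$ over the nodes starting at token $i$. Let $\mathcal F_i$ be generated by the labels of intervals starting at or before $i$. The $\xi_v$ are orthogonal, and $(d_i)$ is a stationary martingale difference sequence for $(\mathcal F_i)$ with variance $\sigma_f^2$.

**The remainder.** Let $u$ range over the maximal nodes inside $[1,t]$, including single tokens. Let $e_t\le2\Lambda_n$ count the tokens of $[1,t]$ that they do not cover. Summing $\xi_v$ over the nodes inside $[1,t]$ telescopes, and gives
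$$f[1,t]-\bar ft-\sum_{i=1}^td_i=\sum_ug(|u|)-\bar fe_t-\sum_{\substack{v\text{ starts in }[1,t]\\v\not\subset[1,t]}}\xi_v .$$
Consider the parents of the nodes $u$ and the nodes $v$ of the last sum. Each of them either belongs to $\mathcal B_n$ or is one of at most $L_n$ nodes inside $[1,n]$ that cross gap $t$. At most one of the $v$ is unsplit. For all $t\le n$, the right side is thus bounded in absolute value by
$$C\Big(\sum_{v\in\mathcal B_n}|v|^\alpha+n^\alpha L_n+\Lambda_n\Big).$$
By (S.3) and (S.4), this has mean $o(\sqrt n)$.

**The limit.** Apply this decomposition to the indicator of $|v|=m$. It shows that the empirical density of nodes of size $m$ converges to $\rho_m$ in $L^1$. Let $\Omega_i$ be the sum of $\omega_{|v|}$ over the nodes starting at $i$. By truncation in $m$, we get $n^{-1}\sum_{i\le n}\Omega_i\to\sigma_f^2$ in $L^1$.

We have $\mathbb E[d_i^2\mid\mathcal F_{i-1}]=\mathbb E[\Omega_i\mid\mathcal F_{i-1}]$. Averages of stationary integrable martingale differences tend to zero in $L^1$. Hence
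$$\frac1n\sum_{i\le n}\mathbb E[d_i^2\mid\mathcal F_{i-1}]\to\sigma_f^2\quad\text{in probability}.$$
The Lindeberg condition follows from stationarity. Under these two conditions, the martingale invariance principle [20] states that the partial sums, scaled by $\sqrt n$, converge in law to $\sigma_fW$ in the uniform topology. Doob's inequality bounds the scaled maxima in $L^2$. Skorokhod's representation therefore gives couplings with convergence in $L^1$. ∎

Proposition 2 is the case $f(v)=\ln Z(|v|)$. Here $\omega_3>0$, because a node of size three may or may not have a child of size two. So $\sigma_K>0$.

## SI 4. Construction of the extremal texts

Write $V\approx V'$ if $\mathbb E\max_{t\le n}|V(t)-V'(t)|=o(\sqrt n)$. When a Brownian motion appears, the coupling may depend on $n$. Constants may now depend on $\sigma$ or $\zeta$.

### Spelling out the tree

In the infinite tree, erase the splits of the nodes of size two, and call what remains the *skeleton*. Its leaves are single tokens, nodes of size two and larger unsplit nodes. By (M), given the skeleton, the erased splits are independent and uniform. We call them *dice*, and put $\ell=\ln Z(2)>1$. Let $c^\circ$ be the log-loss of the nodes of size at least three. Its rate is $h^\circ=h_K-\ell\rho_2$.

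The *rank* of a node says whether it is the first, a middle or the last child of its parent. The letter $\kappa_i$ records two things:

- For the skeleton leaf containing token $i$, it records the rank, whether $i$ is the first or last token, whether the size is two, and, if the size is larger, which part is nonempty.
- For the skeleton node whose first cut is gap $i$, if there is one, it records the rank and which parts are nonempty.

There are finitely many letters.

The letters of a window determine all skeleton nodes inside it, with their splits. Indeed, the leaves are visible. Two adjacent nodes are siblings if the left one is not a last child and the right one is not a first child, because the gap between them is then a cut of both parents. So a run of adjacent known nodes ranked first, middle, …, last reveals their parent. The rank and empty parts of the parent are read at its first cut. Induction on size completes the decoding.

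Conversely, $\kappa_1^n$ is determined by the splits inside $[1,n]$ together with boundary data. These data are the positions, splits and ranks of the nodes in $\mathcal B_n$, plus one letter if a single leaf covers the window. By (S.3), they have entropy $O(\ln^2n)$. By (M) and superadditivity,
$$H(\kappa_1^n)\le\mathbb Ec^\circ[1,n]+O(\ln^2n)\le h^\circ n+O(\ln^2n). \tag{S.5}$$

Let $S^\kappa$ be the cumulative surprisal of the letters. Decodability and (M) give, for $s<t$,
$$S^\kappa(t)-S^\kappa(s)\ge c^\circ[s+1,t].$$
With (S.5), this shows that the letters have entropy rate $h^\circ$. Applying the inequality on both sides of gap $t$ gives
$$0\le S^\kappa(t)-c^\circ[1,t]\le S^\kappa(n)-c^\circ[1,n]+L_n\ln Z(n).$$
Since $\mathbb ES^\kappa(n)\le H(\kappa_1^n)$, the right side has mean $O(\ln^2n)$.

Let $U(t)$ count the nodes of size two ending in $[1,t]$, and let $\Gamma(t)$ be the cost of all nodes ending there. Extend both to negative $t$ with stationary increments. Their increments up to time $t$ are functions of $\kappa_{\le t}$. By (S.3) and Proposition 2,
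$$S^\kappa(t)+\ell U(t)\approx\Gamma(t)\approx h_Kt+\sigma_KW(t). \tag{S.6}$$

### The stack

A *schedule* is a process $B$ with $B(0)=0$ whose increments lie in $[0,2]$ and are jointly stationary with the skeleton. We require three further properties:

1. The increments up to time $t$ are functions of $\kappa_{\le t}$ and of auxiliary variables independent of the skeleton.
2. The letters $\kappa_1^n$, with side information of entropy $O(\ln^2n)$, determine $B(0),\dots,B(n)$ to within $n^{-2}$.
3. $\mathbb E\max_{t\le n}[U(t)-B(t)]=o(n)$.

Take an independent uniform $\theta\in[0,1)$. Put $A(t)=\lfloor\theta+B(t)\rfloor$ and $a_i=A(i)-A(i-1)\in\{0,1,2\}$. Each phase $\theta+B(i)\bmod1$ is uniform and independent of the skeleton and the auxiliary variables. So $(\kappa_i,a_i)$ is stationary.

At time $i$, push $a_i$ fresh independent dice onto a stack. Then, if a node of size two ends at $i$, pop the most recent remaining die and use it as the split of that node. The number of pops in $[1,n]$ not served by pushes in $[1,n]$ is $\max_{t\le n}[U(t)-A(t)]$. By property 3 and stationarity, almost surely every pop is served by some push. Different pops receive different dice, so the completed tree has the law of the infinite tree.

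The token $X_i$ consists of $\kappa_i$, the list of dice pushed at $i$, and the die popped at $i$, if any. This defines a stationary text with a finite vocabulary.

**Lemma S4.** *This text has a faithful chunker and entropy rate $h=h^\circ+\ell\,\mathbb EB(1)$. Moreover,*
$$S(t)\approx\Gamma(t)+\ell[B(t)-U(t)],\qquad\mathcal E(n)\le\ell\,\mathbb E\max_{t\le n}[U(t)-B(t)]+O(\ln^2n).$$

*Proof.* **Entropy of the schedule.** Add $\theta$, rounded to accuracy $n^{-2}$, to the side information of property 2. Then $a_1^n$ is determined unless some $\theta+B(t)$ lies within $2n^{-2}$ of an integer. That event has probability $O(1/n)$. Fano's inequality and (S.5) give
$$H(\kappa_1^n,a_1^n)\le h^\circ n+O(\ln^2n). \tag{S.7}$$

**Surprisal.** The sequence $a_{<i}$ is a function of $\kappa_{<i}$ and of variables independent of the skeleton. So the past of the text predicts $\kappa_i$ exactly as $\kappa_{<i}$ does. By (S.7), the pairs $(\kappa_i,a_i)$ have the same entropy rate as the letters. Hence $a_i$ is almost surely determined by $\kappa_{\le i}$ and $a_{<i}$.

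The pushed dice are fresh, and the popped die is determined by the pushes and pops so far. Therefore $S(t)=S^\kappa(t)+\ell A(t)$. With (S.6), this gives the claims about $h$ and $S$.

**Excess entropy.** Given $\kappa_1^n$ and $a_1^n$, the block $X_1^n$ is determined by the $A(n)$ dice pushed in it and the $\max_{t\le n}[U(t)-A(t)]$ dice drawn from earlier pushes. Each die costs $\ell$ nats. Adding (S.7) and subtracting $hn$ gives the bound.

**The chunker.** Given a span, the chunker decodes the nodes inside it. If the span is a node, it returns that node's split. Otherwise it splits the span in two after its first piece. The first piece is the largest decoded node starting at the first token, or that token alone if there is none.

Thus $T_N$ consists of the subtrees of the maximal nodes inside $[1,N]$, joined by at most $K|\mathcal B_N|+2\Lambda_N$ extra splits. Each extra split costs $O(\ln N)$, so $\mathbb E\,c(T_N)=h_KN+o(N)$. By (M), these subtrees have entropy $h_KN+o(N)$ given the labels outside $[1,N]$. Hence $H(T_N)\ge h_KN-o(N)$. Since $H(T_N)\le\mathbb E\,c(T_N)$, the chunker is faithful. ∎

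### Proof of Theorem 3(a)

Put $\lambda=\sigma/\sigma_K-1$. We would like to use
$$B_0(t)=U(t)+\ell^{-1}\big[\lambda(\Gamma(t)-h_Kt)+\mu t\big]$$
as the schedule, but its increments must first be brought into $[0,2]$.

Let $V$ have stationary integrable increments, with $V(0)=0$ and $V(t)\approx vt+\sigma'W(t)$ for some $v>0$ and $\sigma'\ge0$. By the ergodic theorem, $V(t)/t\to v$ almost surely as $t\to\pm\infty$. So we can define
$$R_t=\sup_{s\le t}V(s)-V(t),\qquad V^*(t)=V(t)+R_t-R_0 .$$
The process $R_t$ is stationary. Each increment of $V^*$ lies between zero and the positive part of the corresponding increment of $V$.

Let $\Delta_n=\max_{0\le s\le t\le n}[V(s)-V(t)]$. For $0\le s\le t\le n$ we have $R_t-R_s\le\Delta_n$. Hence
$$\max_{t\le n}|R_t-R_0|\le2\Delta_n+R_0-R_n .$$
The difference $R_0-R_n$ is integrable and its two terms have the same law, so it has mean zero. For Brownian motion with positive drift, the analogue of $\Delta_n$ has mean $O(\ln n)$, by the exponential tail of a drop and a union bound. So $\mathbb E\Delta_n=o(\sqrt n)$, and $V^*\approx V$.

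By Lemma S3 and (S.3), this applies to $B_0$, with slope $v=\rho_2+\mu/\ell\in[\rho_2,3/2]$. It then applies to $2t-B_0^*(t)$, with slope $2-v$. Define
$$B(t)=2t-\big(2t-B_0^*\big)^*(t).$$
The increments of $B$ lie in $[0,2]$, and $B\approx B_0$ uniformly in $\mu$. Property 1 holds by construction, and property 3 follows from $B\approx B_0$.

For property 2, note that $V^*(t)=\big(\max_{0\le s\le t}V(s)-R_0\big)^+$ for $t\ge0$. On $[0,n]$, this is a Lipschitz function of $V$ and of $\min(R_0,\max_{t\le n}V(t))$. The latter number has mean $O(n)$, so specifying it to accuracy $n^{-2}/2$ costs $O(\ln n)$ nats. We need two such numbers. The values of $B_0$ on $[0,n]$ are determined by $\kappa_1^n$ and the boundary data. So $B$ is a schedule.

Lemma S4 and (S.6) now give $h=h_K+\mu$ and
$$S(t)\approx ht+\sigma W(t),\qquad\ell[U(t)-B(t)]\approx(\sigma_K-\sigma)W(t)-\mu t .$$
Hence $\mathcal E(n)\le\Phi_n(|\sigma-\sigma_K|,\mu)+o(\sqrt n)$, uniformly in $\mu$. The reverse inequality is (9). ∎

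### Proof of Theorem 3(b)

Take independent uniform phases $\varphi_j\in[0,2\pi)$, and put
$$\Psi(t)=\epsilon\sum_{j\ge1}2^{j\zeta}\big[\cos(2^{-j}t+\varphi_j)-\cos\varphi_j\big],\qquad B(t)=\rho_2t+\Psi(t).$$
The $j$-th bracket is at most $\min(2,2^{-j}|t|)$ in absolute value, so $|\Psi(t)|\le C\epsilon|t|^\zeta$. The increments of $\Psi$ are stationary, and for small $\epsilon$ those of $B$ lie in $[0,2]$. Also
$$\operatorname{Var}\Psi(n)=\epsilon^2\sum_j4^{j\zeta}\big(1-\cos(2^{-j}n)\big)\asymp n^{2\zeta}.$$
Together with the pointwise bound, this gives $\mathbb E|\Psi(n)|\asymp n^\zeta$.

To compute $B$ on $[0,n]$ to within $n^{-2}$, it suffices to know $O(\ln n)$ phases to polynomial accuracy. This gives property 2. Property 1 is clear. By Lemma S3, $U(t)-\rho_2t$ has mean maximum $O(\sqrt n)$ in absolute value, which gives property 3.

By Lemma S4, $h=h_K$. Both $S(t)-ht$ and $\ell[B(t)-U(t)]$ equal $\ell\Psi(t)$ up to errors with mean maximum $O(\sqrt n)$. So the Hurst exponent is $\zeta$, and $\mathcal R(n)\asymp n^\zeta$. The same lemma gives $\mathcal E(n)\le\mathcal R(n)+O(\sqrt n)$. Part (b) of the corollary gives the reverse inequality. ∎

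## SI 5. Random chunkers

We prove Theorem 4. Expectations now include the choice of the chunker, so $T=T_N$ has law $Q_N$. This gives the limit of the log-loss. The averaged entropy is at most the entropy of $Q_N$ and at most $H(X_{1-w}^N)$. It remains to prove the lower bound.

Let $X'$ be an independent copy of the text. Let $A$ be the set of $i\in[1,N]$ such that $X$ and $X'$ agree on $[i-w,i]$. Consecutive components of $A$ are separated by more than $w$ positions, so there are at most $N/w+1$ of them. The possible sets $A$ thus form a family $\mathcal A$ with $\ln|\mathcal A|=O(N\ln w/w)$ for $N\ge w\ge2$.

The chunker receives the same input from both texts at a node exactly when the node lies in $A$. Given $X$, $X'$ and $T$, the text $X'$ therefore produces $T$ with probability $e^{c(A)-c(T)}$, where $c(A)$ is the cost of the nodes inside $A$. For a fixed chunker, $H(T)$ is the mean of $-\ln P(X'\text{ produces }T\mid X)$. By Jensen's inequality,
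$$\overline{H(T)}\ge\mathbb E\,c(T)-\mathbb E\ln\sum_{A\in\mathcal A}P(X_A)\,e^{c(A)} .$$

Put $s(A)=\sum_{i\in A}s_i$. For each fixed $A$,
$$P(X_A)\,e^{s(A)}=\prod_{i\in A}\frac{P(X_i\mid X_{A\cap[1,i-1]})}{P(X_i\mid X_{<i})}$$
has mean at most one, since each factor has conditional mean at most one given the past. A second use of Jensen's inequality gives
$$\overline{H(T)}\ge\mathbb E\,c(T)-\ln|\mathcal A|-\mathbb E\max_{A\in\mathcal A}[c(A)-s(A)]. \tag{S.8}$$

Lay a grid of blocks of length $k=\lfloor\sqrt w\rfloor$ with a uniform offset, and let $J$ range over the blocks inside $[1,N]$. At most $2(N/w+1)$ blocks meet $A$ without being contained in it. So
$$c(A)-s(A)\le\sum_J\big(c(J)-s(J)\big)^++\Big(c(T)-\sum_Jc(J)\Big)+2\Big(\frac Nw+1\Big)k\ln Z(k).$$
Take means, divide by $N$, let $N\to\infty$, and then let $w\to\infty$. We have $c[1,k]/k\to h_K$ in $L^1$ by Proposition 2, and $S(k)/k\to h$ in $L^1$ by ergodicity. With (S.1), the first term is therefore asymptotically at most $(h_K-h)^+$, and the other two vanish. Equation (S.8) gives the lower bound $h_K-(h_K-h)^+=\min(h,h_K)$. ∎
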